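# Greedy Coordinate Descent with Momentum for Sparse Optimization under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy coordinate methods for minimizing a convex, coordinate-wise $L$-smooth function plus a 1-norm regularizer or non-negativity constraints. We assume that the solution has at most $\tau$ nonzeros and that the objective grows quadratically around it with a known constant $\mu$. Write $\kappa=L/\mu$. For greedy coordinate descent started at zero, Fang et al. proved a dimension-free bound that decays polynomially in the iteration count. We add momentum on the large coordinates and a vanishing penalty on the others. The resulting deterministic method reaches relative error $\epsilon$ in $O(\tau\kappa+\tau\sqrt\kappa\log(1/\epsilon))$ iterations. An iteration uses one gradient, one step along a stored velocity and, on average, at most four single-entry updates. The method is not given $\tau$, and the bound involves neither the dimension nor a nondegeneracy margin. A variant that changes only one coordinate per iteration satisfies the same bound up to a factor $\log(2\tau\kappa)$. The term $\tau\kappa$ is necessary for deterministic first-order methods that activate one coordinate per iteration.

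## 1 Introduction

Greedy coordinate descent (GCD) solves

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\sum_{i=1}^d g_i(x_i)\tag{1}$$

by repeatedly updating the coordinate of steepest descent. When the minimizer $x^*$ has only $\tau\ll d$ nonzeros, one hopes for an iteration count governed by $\tau$.

The main convergence theorem of [Fang et al., 2020, Theorem 4] is a result of this kind. For GCD started at zero and $t\le d-\tau$, it gives

$$F(x^t)-F^*\le\prod_{i=1}^{\lceil t/2\rceil}\Big(1-\frac{\mu_1^{(\tau+i-1)}}{L}\Big)\,(F(0)-F^*).\tag{2}$$

Here $\mu_1^{(k)}$ is the 1-norm strong convexity constant of $f$ on sets of $k$ coordinates. If $f$ is $\mu$-strongly convex in the 2-norm, then $\mu_1^{(k)}\ge\mu/k$, and (2) guarantees relative error $\epsilon$ after $O(\tau\epsilon^{-\kappa})$ iterations.

The polynomial decay is built into (2). Averaging $f$ over random signs on $k$ coordinates shows that $\mu_1^{(k)}\le L/k$. Hence the product is never smaller than $(\tau-1)/(\tau+\lceil t/2\rceil-1)$.

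We modify GCD to obtain a linear rate that is both dimension-free and accelerated.

**Theorem Sketch 1.** *Let $f$ be convex and coordinate-wise $L$-smooth, and let the $g_i$ be 1-norm terms or non-negativity constraints. Suppose that $F$ grows quadratically, with known constant $\mu$, around a $\tau$-sparse minimizer. Then a deterministic greedy coordinate method with momentum reaches relative error $\epsilon$ in*

$$O\big(\tau\kappa+\tau\sqrt\kappa\,\log(1/\epsilon)\big)$$

*iterations.*

The second term is the bound for accelerated randomized coordinate descent when it is told the support of $x^*$. The first term is the entire cost of not knowing that support. It is paid once, however small the nonzeros of $x^*$ are and even if $x^*$ is degenerate.

Our contributions are as follows.

- We prove the bound above (Theorem 7). For quadratic $f$, an iteration costs $O(d)$ amortized operations, as in GCD.
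- Under the same assumptions, we obtain the bound with an extra factor $\log(2\tau\kappa)$ for a method whose only moves are single-coordinate updates (Theorem 9).
- We show that the first term cannot be removed for deterministic first-order methods that activate one coordinate per iteration (Proposition 10).

## 2 Related work

**Greedy coordinate descent.** [Nutini et al., 2015] analyzed greedy selection through 1-norm strong convexity, and [Karimireddy et al., 2019] extended the analysis to composite problems. The rates in both papers can degrade linearly with $d$. Besides (2), [Fang et al., 2020] proved a linear rate for a modified rule. It requires $O(|W_\Delta|\kappa\Delta^{-1}\log(1/\epsilon))$ iterations, where $\Delta\le1$ is a parameter of the rule and $W_\Delta$ is the set of coordinates it ever selects.

**Rates that depend on sparsity.** The closest dimension-free result we know is [Garber, 2025a]. Under quadratic growth, and given $\tau$ and $\mu$, that method takes $O(\tau\kappa\log(1/\epsilon))$ iterations with $\tau$-sparse updates. This amounts to $O(\tau^2\kappa\log(1/\epsilon))$ single-entry updates. That paper also discusses the difficulty of combining sparse updates with acceleration.

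Restarted non-Euclidean methods need only $\tilde O(\sqrt{\tau\kappa}\log(1/\epsilon))$ gradients [Ilandarideva et al., 2023], but their updates are dense. They are preferable when sparse updates do not make gradients cheaper.

**Acceleration.** Accelerated randomized coordinate descent takes $O(d\sqrt\kappa\log(1/\epsilon))$ iterations on strongly convex problems [Lin, Lu and Xiao, 2015]. [Lu et al., 2018] accelerate a semi-greedy method, with a rate that also depends on $d$. Conditional gradient methods can be accelerated after a burn-in that depends on a critical radius or a complementarity margin [Diakonikolas et al., 2020, Garber, 2025b]. Accelerated local methods for regularized PageRank, such as [Zhou, 2026], use the graph structure of that problem.

**Ideas used here.** Decreasing a 1-norm penalty is the homotopy strategy of [Xiao and Zhang, 2013]. Exempting large coordinates from the penalty is the capped-$\ell_1$ relaxation of [Zhang, 2010]. Our greedy step solves the squared-1-norm model of [Song et al., 2017].

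Undamped momentum with resets and trajectory averaging appears in [Wang et al., 2026], and storing two sparsely updated vectors follows [Lee and Sidford, 2013]. Section 5 draws on inexact proximal acceleration [Lin, Mairal and Harchaoui, 2015], dry friction [Adly and Attouch, 2020] and fixed-length stagewise steps [Zhao and Yu, 2007]. All results we need are proved in the appendix.

## 3 Problem statement

**Assumption 2.**

(a) The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $f(x+se_i)\le f(x)+s\nabla_if(x)+\frac L2s^2$ for all $x,s,i$.

(b) Each $g_i$ is $\lambda_i|\cdot|$ with $\lambda_i\ge0$, possibly plus the indicator function of $[0,\infty)$.

(c) $F$ has a minimizer $x^*$ with at most $\tau\ge1$ nonzeros, and for a known $\mu\in(0,L]$,

$$F(x)-F^*\ge\tfrac\mu2\|x-x^*\|_2^2\qquad\text{for all }x.\tag{3}$$

Condition (3) holds whenever $f$ is $\mu$-strongly convex.

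We write $x_S$ for $x$ with its entries outside $S$ set to zero. For $H=f+\psi$ with $\psi(x)=\sum_i\psi_i(x_i)$ convex, let

$$Q_i(x;H)=\min_{\xi\in\partial\psi_i(x_i)}|\nabla_if(x)+\xi|,\qquad Q(x;H)=\max_iQ_i(x;H).$$

The GS-s rule selects a coordinate attaining $Q(x;H)$. The letter $C$ denotes absolute constants.

## 4 Analysis

### 4.1 The outer scheme

Both of our methods run in epochs. An epoch works on a function $H$ that penalizes only the coordinates that are currently small.

**Algorithm 1 (outer scheme).** Set $x=0$, $\eta=Q(0;F)$ and $m=\lceil\sqrt\kappa\rceil$. If $\eta=0$, then $0$ is optimal. Otherwise repeat:

1. Set
$$r=\frac{200\eta}{\mu},\quad K=\{i:|x_i|\ge r\},\quad n=|K|+1,\quad T=mn,\quad \delta=\frac{T\eta^2}{16L}.$$
2. Define $H(u)=F(u)+\eta\|u_{K^c}\|_1$, and write $H=f+\psi$.
3. Run one epoch from $x$, and replace $x$ by its output.
4. If the epoch stalled, halve $\eta$.

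**Definition 3.** An epoch with input $z_0$ and output $z$ is *valid* if one of the following holds.

- It reports *success*, and $H(z)\le H(z_0)-\delta$.
- It reports a *stall*, and some vector $\bar p$ satisfies

$$\|\bar p\|_\infty\le\frac\eta2,\qquad\|\bar p_K\|_2^2\le20\mu\delta,\qquad H(u)\ge H(z)+\langle\bar p,u-z\rangle-20\delta\quad\forall u.\tag{4}$$

The *charge* of a valid epoch is $16L(H(z_0)-H(z))/\eta^2$ after a success and $T$ after a stall. In both cases it is at least $T$.

**Lemma 4.** *Suppose that Assumption 2 holds and all epochs are valid. Let $\epsilon\in(0,1)$.*

*(i) Every epoch has $T\le C\tau\kappa$ and charge at most $C\tau\kappa$.*

*(ii) Suppose that the completed epochs have total charge at least $C(\tau\kappa+\tau\sqrt\kappa\log(1/\epsilon))$. Let $x$ and $H$ be the input and objective of the next epoch. Then every $u$ with $H(u)\le H(x)$ satisfies $F(u)-F^*\le\epsilon(F(0)-F^*)$.*

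The proof explains the two terms. While $|x_i^*|<2r$, coordinate $i$ contributes $O(\kappa|x_i^*|/r)$ to the charge for each value of $r$. These contributions form a geometric series with sum $O(\kappa)$. Afterwards, the coordinate contributes only $O(\sqrt\kappa)$ each time $r$ is halved.

### 4.2 Epochs with momentum

A GS-s step that is truncated at zero may make little progress. We therefore continue such a step with the same gradient.

**Selection rule 5 (continued GS-s step).** Given $y$, put $G=\nabla f(y)$. Start from $x=y$ and reset to zero every entry that violates a sign constraint. Then repeat:

1. Let $s_i$ be the distance from $0$ to $G_i+\partial\psi_i(x_i)$. Choose $i\in\arg\max_js_j$ and set $q=L\|x-y\|_1$.
2. If $s_i\le q$, stop.
3. Move $x_i$ a distance $(s_i-q)/L$ in the direction that decreases $G_ix_i+\psi_i(x_i)$. End this move early if a nonzero $x_i$ reaches zero.

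Return $(x,p,q)$. Here $p_i=-q\,\mathrm{sign}(x_i-y_i)$ if $x_i\ne y_i$. Otherwise $p_i$ is the point of $G_i+\partial\psi_i(x_i)$ closest to $0$.

If $y$ is feasible and the first move is not truncated, this is an ordinary GCD step on $H$.

**Algorithm 2 (momentum epoch).** Set $A=K$, $v=\sigma=0$ and $c=0$. For $k=1,\dots,T$:

1. Obtain $(x,p,q)$ by applying Selection rule 5 at $y=x+v$.
2. Set $c\leftarrow c+q^2/(2L)-\langle p,v\rangle$ and $\sigma\leftarrow\sigma+p_A$.
3. For every $i\in A$ with $x_i=0$, remove $i$ from $A$ and set $v_i=0$.
4. If $c\ge\delta$, return $x$ and report success.
5. If $n$ divides $k$, set $v\leftarrow-\sigma_A/(2Ln^2)$.

If the loop finishes, return $x$ and report a stall.

An *iteration* is one pass through steps 1–5. The velocity has fewer than $n$ nonzeros and is refreshed once every $n$ iterations.

**Lemma 6.** *Under Assumption 2(a,b), Algorithm 2 is a valid epoch, and none of its iterates has a larger value of $H$ than its input.*

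**Theorem 7.** *Under Assumption 2, let $x^t$ be the point produced by Algorithms 1 and 2 after $t$ iterations in total. For every $\epsilon\in(0,1)$,*

$$t\ge C\big(\tau\kappa+\tau\sqrt\kappa\log(1/\epsilon)\big)\quad\Longrightarrow\quad F(x^t)-F^*\le\epsilon\,(F(0)-F^*).$$

*This conclusion requires (3) only at points with at most $t$ nonzeros. The first $t$ iterations use $t$ gradients, $t$ additions of $v$ to $x$, and at most $4t$ changes to single entries of $x$ or $v$.*

Like (2), the theorem therefore needs curvature only on sets of $\tau+t$ coordinates.

For $f(x)=\frac12x^TMx-b^Tx$, store $Mx$ and $Mv$. Changing one entry costs one column of $M$, and the momentum step costs one vector addition. Thus $t$ iterations take $O(td)$ operations. The same storage scheme applies to $f(x)=\phi(Mx)$.

## 5 Acceleration with single-coordinate updates only

The addition of $v$ in Algorithm 2 moves several coordinates at once. We now show that the accelerated rate survives, up to a logarithm, when every change of a coordinate counts as an iteration with its own gradient evaluation.

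Put $h=\eta/(16L)$. All iterates will lie on the grid $h\mathbb Z^d$. This holds initially and is preserved when $\eta$ is halved.

**Procedure Relax$(y)$.** Let $\omega_l=4^l\eta/3$ and $P_l(u)=H(u)+\omega_l\|u-y\|_1$. Let $\Lambda\ge0$ be the least integer with $\omega_\Lambda\ge Q(y;H)$. Start from $x=y$. For $l=\Lambda,\dots,0$:

- While $Q(x;P_l)>\omega_l/2$, move the GS-s coordinate of $P_l$ by $h$ in its descent direction.

Return $x$ and a vector $p\in\partial H(x)$ such that $\|p+\omega_0\zeta\|_\infty\le\omega_0/2$ for some subgradient $\zeta$ of $\|\cdot-y\|_1$ at $x$. The last stopping test provides $p$ coordinate by coordinate.

**Algorithm 3 (single-coordinate epoch).** Set $A=K$, $\sigma=0$ and $c=0$. For $k=1,\dots,m$:

1. For $i\in A$, let $v_i$ be $-\sigma_i/(4L)$ rounded toward zero to a multiple of $h$.
2. Remove from $A$ every $i$ with $x_i(x_i+v_i)\le0$. Set $v_i=0$ for all $i\notin A$.
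3. Put $z=x$. Move to $y=z+v$ one coordinate at a time, and set $(x,p)\leftarrow\mathrm{Relax}(y)$.
4. Set $c\leftarrow c-\langle p,x-z\rangle$ and $\sigma\leftarrow\sigma+p_A$.
5. If $c\ge\delta$, return $x$ and report success.

If the loop finishes, return $x$ and report a stall.

**Lemma 8.** *Under Assumption 2(a,b), every call of Algorithm 3 by Algorithm 1 is a valid epoch. Its number of coordinate updates is at most $C\log(2T)$ times its charge.*

**Theorem 9.** *Under Assumption 2, for every $\epsilon\in(0,1)$, Algorithms 1 and 3 complete an epoch whose output satisfies $F(x)-F^*\le\epsilon(F(0)-F^*)$ within*

$$C\log(2\tau\kappa)\,\big(\tau\kappa+\tau\sqrt\kappa\log(1/\epsilon)\big)$$

*single-coordinate updates. All later epoch outputs satisfy the same inequality.*

## 6 The cost of finding the support

Both methods make at most one new coordinate nonzero per iteration. For such methods, a dimension-free bound of $O(\tau\sqrt\kappa\log(1/\epsilon))$ is impossible.

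**Proposition 10.** *Fix integers $d>\tau\ge1$, put $\kappa=4d/\tau$, and fix $g_i$ as in Assumption 2(b). Consider a deterministic method that starts at zero, sees $f$ only through values and gradients at its iterates, and makes at most one new coordinate nonzero per iteration. There is a strongly convex quadratic $f$ satisfying Assumption 2 with $L/\mu=\kappa$ for which*

$$F(x^t)-F^*\ge\tfrac12(F(0)-F^*)>0\qquad\text{for all }t\le\tau\kappa/4-\tau.$$

## 7 Conclusions

Under quadratic growth, a greedy coordinate method can pay $O(\tau\kappa)$ iterations once and then gain each further digit in $O(\tau\sqrt\kappa)$ iterations.

Our results concern modified methods that need $\mu$, and they do not sharpen (2) for unmodified GCD. The absolute constants in the proofs are large, and we claim no advantage over (2) during the burn-in. We do not know whether the term $\tau\sqrt\kappa\log(1/\epsilon)$ is optimal, or whether the logarithmic factor in Theorem 9 can be removed.

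# Appendix

## A Preliminaries

We use $\sqrt\kappa\le m\le2\sqrt\kappa\le2\kappa$ throughout.

**Lemma 11.** *Under Assumption 2(a), for all $y,w$,*

$$f(y+w)\le f(y)+\langle\nabla f(y),w\rangle+\tfrac L2\|w\|_1^2,\qquad\|\nabla f(y+w)-\nabla f(y)\|_\infty\le L\|w\|_1.$$

*Proof.* These facts are standard. The point $y+w$ is a convex combination of the points $y+\|w\|_1\mathrm{sign}(w_i)e_i$, with weights $|w_i|/\|w\|_1$. Jensen's inequality gives the first bound.

The convex function $f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$. A greedy coordinate step on it from $y+w$ shows that

$$f(y+w)-f(y)-\langle\nabla f(y),w\rangle\ge\tfrac1{2L}\|\nabla f(y+w)-\nabla f(y)\|_\infty^2.$$

Combining this with the first bound gives the second. □

**Lemma 12.** *In Selection rule 5, every move except possibly the last sets a nonzero entry to zero. The output satisfies $\|p\|_\infty\le q=L\|x-y\|_1$ and*

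$$H(u)\ge H(x)+\langle p,u-y\rangle+\frac{q^2}{2L}\qquad\forall u.\tag{5}$$

*Proof.* Call $s_i$ the slope of a move, and regard the initial resets as moves of infinite slope. The function $G_ix_i+\psi_i(x_i)$ is convex and piecewise linear, with its only breakpoint at zero. So a coordinate never reverses direction, and its $s_i$ does not increase as it moves. Hence the slopes are nonincreasing, and each move adds its length to $\|x-y\|_1$.

After a move, $q$ is at most the slope of that move. Equality holds unless the move ended early at zero, and equality stops the procedure. This proves the first claim. It also shows that the final $q$ is at most every slope used.

Put $w=x-y$. If $w_i\ne0$, the interval $-\mathrm{sign}(w_i)(G_i+\partial\psi_i(x_i))$ contains the slope of the last move of $i$, or is unbounded above if that move was a reset. By the stopping test it also contains a number that is at most $q$. It therefore contains $q$. If $w_i=0$, the stopping test gives $|p_i|\le q$. Thus

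$$p-G\in\partial\psi(x),\qquad\|p\|_\infty\le q,\qquad\langle p,w\rangle=-q^2/L.$$

Convexity and Lemma 11 give

$$\begin{aligned}f(u)&\ge f(y)+\langle G,u-y\rangle\ge f(x)+\langle G,u-x\rangle-\tfrac{q^2}{2L},\\ \psi(u)&\ge\psi(x)+\langle p-G,u-x\rangle.\end{aligned}$$

Add these inequalities and use $\langle p,u-x\rangle=\langle p,u-y\rangle+q^2/L$. □

The next lemma bounds the number of large coordinates that can reach zero during a stalled epoch.

**Lemma 13.** *Let $\beta,\gamma\in\mathbb R^d_+$ satisfy $\|\beta\|_1\le12\delta/\eta$ and $\|\gamma\|_2\le2\sqrt{\delta/\mu}$. If $\beta_i+\gamma_i\ge r$ for all $i\in Z$, then $|Z|\le\mu\delta/\eta^2$.*

*Proof.* Each $i\in Z$ has $\beta_i\ge r/2$ or $\gamma_i\ge r/2$. Therefore

$$|Z|\le\frac{24\delta}{\eta r}+\frac{16\delta}{\mu r^2}=\Big(\frac{24}{200}+\frac{16}{200^2}\Big)\frac{\mu\delta}{\eta^2}.\qquad\square$$

## B Proof of Lemma 4

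*Proof.* Stage $j$ consists of the epochs run with $\eta_j=2^{-j}\eta_0$ and $r_j=200\eta_j/\mu$. Define

$$a(x)=F(x)-F^*,\qquad B_j=\{i:|x_i^*|\ge2r_j\},\qquad b_j=|B_j|+1,$$

$$V_j(x)=a(x)+\eta_j\sum_i\min\{|x_i|,r_j\}-\eta_jr_j|B_j|.$$

Let $W_j$ be the value of $LV_j/\eta_j^2$ at the start of stage $j$. We omit $j$ when it is fixed.

**The potential.** Put $e=x-x^*$. We can write

$$V(x)=a(x)+\eta\sum_{i\notin B}\min\{|x_i|,r\}-\eta\sum_{i\in B}(r-|x_i|)_+.$$

For $i\in B$ we have $r-|x_i|\le|e_i|-r\le e_i^2/(4r)$. By (3), the subtracted term is therefore at most $\mu\|e\|_2^2/800\le a(x)/2$. Hence

$$\tfrac12a(x)+\eta\sum_{i\notin B}\min\{|x_i|,r\}\ \le\ V(x)\ \le\ a(x)+\eta\|x_{B^c}\|_1.\tag{6}$$

Let $K=\{i:|x_i|\ge r\}$, and let $D$ be the symmetric difference of $K$ and $B$. An index in $K\setminus B$ contributes $\eta r$ to the sum on the left of (6). An index in $B\setminus K$ has $|e_i|>r$, so it contributes at least $\mu r^2/4\ge\eta r$ to the lower bound $\frac12a(x)\ge\frac\mu4\|e\|_2^2$. Thus

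$$|D|\le V(x)/(\eta r).\tag{7}$$

**Within a stage.** For an epoch with input $z_0$,

$$\sum_i\min\{|u_i|,r\}\le r|K|+\|u_{K^c}\|_1,$$

with equality at $u=z_0$. Consequently,

$$V(u)-V(z_0)\le H(u)-H(z_0).\tag{8}$$

So $V$ decreases over successful epochs. Since $V\ge0$, their total charge in stage $j$ is at most $16W_j$. By (7), every epoch in that stage has

$$|D|\le\frac{W_j}{200\kappa},\qquad T\le mb_j+m|D|\le mb_j+\frac{W_j}{100}.\tag{9}$$

The total charge of stage $j$ is therefore at most $17W_j+mb_j$.

**From one stage to the next.** Let $z$ be the output of the stalled epoch, and now put $e=z-x^*$. The sets $K$ and $D$ refer to the input of that epoch. Taking $u=x^*$ in (4) gives

$$a(z)\le\eta\sum_{i\notin K}\big(|x_i^*|-|z_i|+\tfrac12|e_i|\big)+\sqrt{20\mu\delta}\,\|e\|_2+20\delta.$$

Add $\frac\eta2\|z_{B^c}\|_1$ to both sides. In that term and the sum together, an index $i$ contributes at most

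- $\frac32\eta|x_i^*|$ if $i\notin K\cup B$;
- $\frac32\eta|e_i|$ if $i\in B\setminus K$;
- $\frac12\eta(|x_i^*|+|e_i|)$ if $i\in K\setminus B$;
- $0$ if $i\in K\cap B$.

By the Cauchy–Schwarz inequality,

$$a(z)+\tfrac\eta2\|z_{B^c}\|_1\le\tfrac32\eta\|x^*_{B^c}\|_1+\Big(\tfrac32\eta\sqrt{|D|}+\sqrt{20\mu\delta}\Big)\|e\|_2+20\delta.$$

Apply $s\|e\|_2\le\frac\mu8\|e\|_2^2+2s^2/\mu$ to each of the two coefficients of $\|e\|_2$. Then use $\frac\mu4\|e\|_2^2\le\frac12a(z)$ and rearrange:

$$a(z)+\eta\|z_{B^c}\|_1\le3\eta\|x^*_{B^c}\|_1+\frac{9\eta^2|D|}{\mu}+120\delta.$$

Since $B_j\subseteq B_{j+1}$, (6) shows that the left side is at least $V_{j+1}(z)$. Put $\theta_j=\|x^*_{B_j^c}\|_1/r_j$. Multiplying by $4L/\eta_j^2$ and using (9), we obtain

$$W_{j+1}\le2400\kappa\theta_j+36\kappa|D|+30T\le\tfrac12W_j+2400\kappa\theta_j+30mb_j.\tag{10}$$

**Summing over stages.** A nonzero $x_i^*$ contributes $|x_i^*|/r_j$ to $\theta_j$ only while this ratio is below $2$. The ratio doubles with $j$, so $\sum_j\theta_j\le4\tau$.

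Write $a_0=a(0)$. Convexity and (3) give

$$a_0\le\eta_0\|x^*\|_1\le\eta_0\sqrt{2\tau a_0/\mu}.$$

Since $V_0(0)\le a_0$, it follows that $W_0\le2\tau\kappa$. Also $mb_j\le4\tau\sqrt\kappa$. With $C_1=20000$, recurrence (10) yields

$$W_j\le C_1\tau\kappa,\qquad\sum_{j\le J}W_j\le C_1\tau\kappa+60m\sum_{j\le J}b_j.\tag{11}$$

The first bound, together with (9), proves (i).

For (ii), let $j_0\ge0$ be the first index with $\tau\eta_{j_0}^2\le\mu a_0$. One GCD step from zero shows that $a_0\ge\eta_0^2/(2L)$. Hence

$$j_0\le\lceil\log_4(2\tau\kappa)\rceil\le2\sqrt{\tau\kappa}.$$

For $j<j_0$, condition (3) at zero gives

$$|B_j|\le\frac{\|x^*\|_2^2}{4r_j^2}\le\frac{\mu a_0}{\eta_j^2}\le4^{j+1-j_0}\tau.$$

Thus $m\sum_{j<j_0}b_j\le2\sqrt\kappa\,(2\tau+2\sqrt{\tau\kappa})\le8\tau\kappa$.

Suppose that the next epoch belongs to stage $J$. By (11), the total charge so far is at most

$$\sum_{j\le J}(17W_j+mb_j)\le C_2\big(\tau\kappa+\tau\sqrt\kappa\,(J-j_0)_+\big)$$

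for an absolute constant $C_2$. If the constant in (ii) is large enough, its hypothesis forces $J-j_0\ge\log_4(2C_1/\epsilon)$. For $H(u)\le H(x)$, inequalities (6), (8) and (11) then give

$$a(u)\le2V_J(u)\le\frac{2C_1\tau\eta_J^2}{\mu}\le2C_14^{j_0-J}a_0\le\epsilon a_0.\qquad\square$$

## C Proof of Lemma 6

*Proof.* Let $z_k,A_k,\sigma_k,c_k$ be the values of $x,A,\sigma,c$ after iteration $k$. Let $v_k$ be the velocity used in that iteration, and let $p_k,q_k$ come from its greedy step. Put

$$y_k=z_{k-1}+v_k,\qquad w_k=z_k-y_k,\qquad\alpha=\frac1{2Ln^2}.$$

If $k^-$ is the largest multiple of $n$ smaller than $k$, then

$$v_k=-\alpha(\sigma_{k^-})_{A_{k-1}},\qquad\sigma_k-\sigma_{k-1}=(p_k)_{A_{k-1}}.$$

**An energy inequality.** Taking $u=z_{k-1}$ in (5) shows that $H(z_k)+c_k$ is nonincreasing. Summing the increments of $c$ since the last refresh gives

$$\begin{aligned}c_k-c_{k^-}&=\sum_{l=k^-+1}^k\frac{q_l^2}{2L}+\alpha\langle\sigma_k-\sigma_{k^-},\sigma_{k^-}\rangle\\&=\sum_{l=k^-+1}^k\frac{q_l^2}{2L}+\frac\alpha2\Big(\|\sigma_k\|_2^2-\|\sigma_{k^-}\|_2^2-\|\sigma_k-\sigma_{k^-}\|_2^2\Big).\end{aligned}$$

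The vector $\sigma_k-\sigma_{k^-}$ is a sum of at most $n$ vectors supported on $K$. Hence $\|\sigma_k-\sigma_{k^-}\|_2^2\le n^2\sum_{l=k^-+1}^kq_l^2$. Since $\alpha n^2/2=1/(4L)$, telescoping gives

$$c_k\ge\frac\alpha2\|\sigma_k\|_2^2+\frac1{4L}\sum_{l\le k}q_l^2\ge0.\tag{12}$$

Thus $H(z_k)\le H(z_0)$ for all $k$, and a reported success decreases $H$ by at least $\delta$.

**The lower bound at a stall.** Suppose that $c_k<\delta$ for all $k\le T$. By (12),

$$\alpha\|\sigma_k\|_2^2\le2\delta,\qquad\sum_kq_k\le\sqrt{4L\delta T}=\frac{T\eta}2,\qquad H(z_k)\ge H(z_T)-\delta.\tag{13}$$

Set $\bar p=\frac1T\sum_kp_k$. Then $\|\bar p\|_\infty\le\eta/2$. Averaging (5) over $k$ gives

$$H(u)\ge H(z_T)-\delta+\langle\bar p,u-z_T\rangle+\frac1T\sum_k\Big(\langle p_k,z_T-y_k\rangle+\frac{q_k^2}{2L}\Big).$$

Substitute $z_T-y_k=\sum_{l\ge k}w_l+\sum_{l>k}v_l$. Since $\|w_l\|_1=q_l/L$,

$$\sum_{k\le l}\langle p_k,w_l\rangle+\sum_k\frac{q_k^2}{2L}\ge-\frac1{2L}\Big(\sum_kq_k\Big)^2\ge-2T\delta.$$

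The sets $A_k$ decrease and $v_l$ is supported on $A_{l-1}$. Therefore

$$\sum_{k<l}\langle p_k,v_l\rangle=\sum_l\langle\sigma_{l-1},v_l\rangle\ge-\alpha\sum_l\|\sigma_{l-1}\|_2\|\sigma_{l^-}\|_2\ge-2T\delta.$$

This proves the last inequality of (4), with $5\delta$ in place of $20\delta$.

**The size of $\bar p_K$.** On $A_T$, the vector $\bar p$ equals $\sigma_T/T$. So

$$\|\bar p_{A_T}\|_2^2\le\frac{2\delta}{\alpha T^2}=\frac{4L\delta}{m^2}\le4\mu\delta.$$

Each coordinate in $Z=K\setminus A_T$ started with magnitude at least $r$ and reached zero. Put $\beta=\sum_k|w_k|$ and $\gamma=\sum_k|v_k|$, with entrywise absolute values. Then $\beta_i+\gamma_i\ge r$ on $Z$, and (13) gives

$$\|\beta\|_1\le\frac{T\eta}{2L}=\frac{8\delta}\eta,\qquad\|\gamma\|_2\le T\sqrt{2\alpha\delta}=m\sqrt{\delta/L}\le2\sqrt{\delta/\mu}.$$

By Lemma 13, $\|\bar p_Z\|_2^2\le|Z|\eta^2/4\le\mu\delta$. Hence $\|\bar p_K\|_2^2\le5\mu\delta$, and (4) holds. □

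## D Proof of Theorem 7

*Proof.* An epoch has at most $T$ iterations, and its charge is at least $T$. By Lemma 4(i), the epochs preceding the one that contains iteration $t$ have total charge at least $t-C\tau\kappa$. By Lemma 6, we may apply Lemma 4(ii) with $u=x^t$. Enlarging the constant gives the convergence bound.

We always have $\mathrm{supp}(v)\subseteq A\subseteq\mathrm{supp}(x)$ at the start of an iteration, so the momentum step creates no nonzero. By Lemma 12, the greedy step creates at most one. Hence $x^0,\dots,x^t$ have at most $t$ nonzeros. Both Lemma 4(ii) and the bound on the current $T$ used (3) only at these points. This proves the second assertion.

At most $t$ nonzeros are created, so at most $t$ moves set an entry to zero. The greedy steps therefore make at most $2t$ moves. Refreshes change at most $t$ entries of $v$ in total. Every other change to $v$ erases an entry written by a refresh, which accounts for at most $t$ more. □

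## E Proof of Lemma 8

*Proof.* We first analyze Relax and then the epoch.

**One call of Relax.** The breakpoints of the separable part of $P_l$ lie on the grid. Since $Lh\le\omega_l/2$, each move at level $l$ decreases $P_l$ by at least

$$\omega_lh/2-Lh^2/2\ge\omega_lh/4.$$

The function $P_l$ is bounded below by $F^*$, so each level terminates. No move is made at level $\Lambda$.

Let $u^l$ be the point at the end of level $l$, and put $\rho_l=\|u^l-y\|_1$. The stopping test provides $p^l\in\partial H(u^l)$ with

$$\|p^l\|_\infty\le\tfrac32\omega_l,\qquad\langle p^l,u^l-y\rangle\le-\tfrac12\omega_l\rho_l.\tag{14}$$

For $l<\Lambda$, convexity and (14) at level $l+1$ give

$$H(u^{l+1})-H(u^l)\le\langle p^{l+1},u^{l+1}-u^l\rangle\le-2\omega_l\rho_{l+1}+6\omega_l\rho_l.$$

Thus $P_l(u^{l+1})-P_l(u^l)\le5\omega_l\rho_l$, and level $l$ makes at most $20\rho_l/h$ moves.

For $l\ge1$, monotonicity of $\partial H$ gives

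$$0\le\langle p^l-p^0,u^l-u^0\rangle\le-\tfrac12\omega_l\rho_l+\tfrac32\omega_l\rho_0+\tfrac32\omega_0\rho_l.$$

Since $\omega_0\le\omega_l/4$, we get $\rho_l\le12\rho_0$. The call therefore makes at most $240\Lambda\|w\|_1/h$ moves, where $w=u^0-y$. Its output satisfies

$$\|p\|_\infty\le\eta/2,\qquad\langle p,w\rangle\le-\tfrac\eta6\|w\|_1.\tag{15}$$

**Validity.** Let $z_k,A_k,\sigma_k,c_k,p_k,v_k$ be the values after round $k$, and write $z_k=z_{k-1}+v_k+w_k$. Step 2 ensures that $z_{k-1}+v_k$ has the same signs as $z_{k-1}$, so it is feasible. Since $p_k\in\partial H(z_k)$, the sequence $H(z_k)+c_k$ is nonincreasing. A reported success is therefore valid.

We have $\sigma_k-\sigma_{k-1}=(p_k)_{A_k}$, and rounding changes each entry of $v_k$ by at most $h$. By (15),

$$\begin{aligned}-\langle p_k,v_k\rangle&\ge\frac{\langle\sigma_k-\sigma_{k-1},\sigma_{k-1}\rangle}{4L}-\frac{nh\eta}2\\&\ge\frac{\|\sigma_k\|_2^2-\|\sigma_{k-1}\|_2^2}{8L}-\frac{n\eta^2}{32L}-\frac{n\eta^2}{32L}.\end{aligned}$$

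The two error terms add up to $\delta/m$. Summing over rounds and using (15) again gives

$$c_k+\delta\ge\frac{\|\sigma_k\|_2^2}{8L}+\frac\eta6\sum_{l\le k}\|w_l\|_1.\tag{16}$$

At a stall, all $c_k$ lie in $[-\delta,\delta)$. Therefore

$$\|\sigma_k\|_2^2\le16L\delta,\qquad\sum_l\|w_l\|_1\le\frac{12\delta}\eta,\qquad H(z_k)\ge H(z_m)-2\delta.$$

Put $\bar p=\frac1m\sum_kp_k$, so that $\|\bar p\|_\infty\le\eta/2$. Since $v_l$ is supported on $A_l$ and $\|v_l\|_2\le\|\sigma_{l-1}\|_2/(4L)$,

$$\sum_k\langle p_k,z_m-z_k\rangle=\sum_{k<l}\langle p_k,w_l\rangle+\sum_l\langle\sigma_{l-1},v_l\rangle\ge-6m\delta-4m\delta.$$

Averaging the subgradient inequalities at $z_1,\dots,z_m$ proves the last part of (4), with $12\delta$ in place of $20\delta$.

On $A_m$ we have $\bar p=\sigma_m/m$, so $\|\bar p_{A_m}\|_2^2\le16\mu\delta$. A coordinate removed in round $k$ satisfies $|(z_{k-1})_i|\le|(\sigma_{k-1})_i|/(4L)$. Lemma 13 therefore applies to $Z=K\setminus A_m$ with

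$$\beta=\sum_l|w_l|,\qquad\gamma=\frac1{4L}\sum_l|\sigma_{l-1}|,\qquad\|\gamma\|_2\le m\sqrt{\delta/L}\le2\sqrt{\delta/\mu}.$$

Thus $\|\bar p_K\|_2^2\le17\mu\delta$, and the epoch is valid.

**The number of updates.** We claim that $Q(z_{k-1};H)\le4\eta$ in every round. For $k\ge2$, this follows from (15). At the start of the first epoch, $Q(0;H)\le\eta$.

At the start of a later epoch, the previous epoch had some parameter $\eta'\le2\eta$ and ended with a subgradient of $\infty$-norm at most $\eta'/2$. Replacing its penalty by the current one adds at most $\eta'+\eta$ to that norm. This proves the claim.

Round $k$ is executed only if $c_{k-1}<\delta$. By (16), $\|\sigma_{k-1}\|_2\le4\sqrt{L\delta}=\eta\sqrt T$. Hence $L\|v_k\|_1\le\eta\sqrt{nT}/4\le T\eta/4$. Adding $v_k$ does not change signs, so it does not change $\partial\psi$. Lemma 11 now gives

$$Q(z_{k-1}+v_k;H)\le5T\eta.$$

Every call of Relax therefore has $\Lambda\le\bar\Lambda:=\lceil\log_4(15T)\rceil$.

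Let $c$ be the final value of the counter. By (16), the number of updates in the epoch is at most

$$mn+\frac{240\bar\Lambda}h\sum_k\|w_k\|_1\le T+1440\bar\Lambda\cdot\frac{16L(c+\delta)}{\eta^2}.$$

After a success with output $z$, we have $\delta\le c\le H(z_0)-H(z)$. After a stall, $c<\delta$. In either case, the last fraction is at most twice the charge. □

## F Proof of Theorem 9

*Proof.* Consider the first epoch after which the total charge reaches the threshold of Lemma 4(ii). By Lemma 4(i), the threshold is exceeded by at most $C\tau\kappa$, and every epoch has $T\le C\tau\kappa$. Lemma 8 gives the stated number of updates. Lemma 4(ii) with $u=x$ gives the accuracy of this output and all later ones. □

## G Proof of Proposition 10

*Proof.* For $S\subset[d]$ with $|S|=\tau$, define

$$\phi_S(x)=\frac12\|x\|_2^2-\frac1{2\tau}\Big(\sum_{i\in S}x_i\Big)^2+\frac1{2d}\Big(\sum_ix_i-\tau\Big)^2,\qquad f(x)=\phi_S(x)-\sum_i\lambda_ix_i.$$

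Then $F\ge\phi_S\ge0$, and $F=\phi_S$ on the non-negative orthant. Thus $x^*=\mathbf 1_S$ is a minimizer, $F^*=0$, and $F(0)=\tau^2/(2d)$.

The Hessian of $f$ is $I-\mathbf 1_S\mathbf 1_S^T/\tau+\mathbf 1\mathbf 1^T/d$. Its diagonal entries are at most $2$. Put $\varphi=\tau/d$. In the orthonormal basis obtained from $\mathbf 1_S$ and $\mathbf 1_{S^c}$, the Hessian acts on their span as

$$\begin{pmatrix}\varphi&\sqrt{\varphi(1-\varphi)}\\\sqrt{\varphi(1-\varphi)}&2-\varphi\end{pmatrix}.$$

It is the identity on the orthogonal complement. The displayed matrix has trace $2$ and determinant $\varphi$, so its eigenvalues are at least $\varphi/2$. Assumption 2 therefore holds with $L=2$ and $\mu=\tau/(2d)$.

If $x_S=0$ and $X=\sum_ix_i$, then

$$\phi_S(x)=\frac12\|x\|_2^2+\frac{(X-\tau)^2}{2d},\qquad\nabla\phi_S(x)=x+\frac{X-\tau}d\mathbf 1.$$

Neither expression depends on $S$. Run the method for $d-\tau$ iterations with the answers given by these formulas, and choose $S$ among the coordinates it has not used. The method makes the same iterates on the corresponding $f$. Each of them satisfies

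$$F(x)\ge\frac{X^2+(X-\tau)^2}{2d}\ge\frac{\tau^2}{4d}=\frac12F(0).$$

Since $d-\tau=\tau\kappa/4-\tau$, the result follows. □

## References

[Adly and Attouch, 2020] Adly, S. and Attouch, H. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM Journal on Optimization*, 30.

[Diakonikolas et al., 2020] Diakonikolas, J., Carderera, A., and Pokutta, S. Locally accelerated conditional gradients. In *Proceedings of AISTATS*.

[Fang et al., 2020] Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *Proceedings of AISTATS*, PMLR 108:434–444.

[Garber, 2025a] Garber, D. First-order sparse convex optimization: Better rates with sparse updates. arXiv:2506.19075.

[Garber, 2025b] Garber, D. Accelerated Frank-Wolfe algorithms: Complementarity conditions and sparsity. arXiv:2511.02821.

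[Ilandarideva et al., 2023] Ilandarideva, S., Juditsky, A., Lan, G., and Li, T. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[Karimireddy et al., 2019] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*, PMLR 89:2887–2896.

[Lee and Sidford, 2013] Lee, Y. T. and Sidford, A. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In *Proceedings of FOCS*.

[Lin, Lu and Xiao, 2015] Lin, Q., Lu, Z., and Xiao, L. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM Journal on Optimization*, 25.

[Lin, Mairal and Harchaoui, 2015] Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. In *Proceedings of NIPS*.

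[Lu et al., 2018] Lu, H., Freund, R. M., and Mirrokni, V. Accelerating greedy coordinate descent methods. In *Proceedings of ICML*, PMLR 80:3257–3266.

[Nutini et al., 2015] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*, pages 1632–1641.

[Song et al., 2017] Song, C., Cui, S., Jiang, Y., and Xia, S.-T. Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. In *Proceedings of NIPS*.

[Wang et al., 2026] Wang, X., Srinivasan, V., Fu, Q., Mitra, S., Wilson, A., and Wibisono, A. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260.

[Xiao and Zhang, 2013] Xiao, L. and Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23.

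[Zhang, 2010] Zhang, T. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11.

[Zhao and Yu, 2007] Zhao, P. and Yu, B. Stagewise Lasso. *Journal of Machine Learning Research*, 8.

[Zhou, 2026] Zhou, B. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.
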